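\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,centernot}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\notindep}{\centernot{\indep}}
\renewcommand{\hat}{\widehat}

\title{The Label Is a Feature Too:\\ A Short Proof of the Theorem Behind Stable Feature Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eastwood et al.\ (2023) showed that, when two features are conditionally independent given a binary label, pseudo-labels drawn from one informative feature determine the optimal predictor based on both. Their proof uses separate arguments to show that the pseudo-labels differ from chance, to compute their accuracies, to correct their bias, and to combine the two predictors. We prove the full theorem from a single factorization, which gives one density for each class. The \emph{ratio} of the two densities is the combination rule. Their \emph{sum} gives the bias correction. The claims about accuracies are then the special case in which the second feature is \emph{the label itself}. The proof needs no lemmas and holds on arbitrary feature spaces. The consistency guarantee and the multiclass formulas follow in a few more lines.
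\end{abstract}

\section{Introduction}\label{sec:intro}

A feature whose relation to the label varies between domains is useful in a new domain only if that relation can be relearned there. Eastwood et al.~\cite{sfb} showed that unlabeled data can suffice. Their method, Stable Feature Boosting (SFB), generates pseudo-labels from a \emph{stable} feature, regresses them on an \emph{unstable} feature, corrects the bias of this regression, and merges the two predictors. It rests on their main result \cite[Thm.~4.4]{sfb}, which says that these steps recover the true conditional law of the label.

The idea of our proof is visible in an idealized version of their running example, \texttt{ColorMNIST}. The classes are balanced, and the shape of a digit predicts its label with probability $0.75$. If the label equals $1$ with probability $t$ among red digits, then a shape-based pseudo-label equals $1$ among red digits with probability $\frac12+\frac14(t-\frac12)$. This line is the same for every way of coloring the digits according to their labels. In particular, we may let color be an exact copy of the label. Then $t=1$, and the value of the line, $0.625$, is the accuracy of the pseudo-labels on class $1$. So once the line is known, the accuracies require no further work. Can the line be found first, without using the accuracies?

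It can. The line comes from the normalizing constant in Bayes' rule, which the original proof cancels by passing to odds. Relative to the product of the two feature distributions, this constant has an explicit form, and one integration turns it into the line.

\medskip\noindent\textbf{Structure and contributions.}
We review earlier work in \S\ref{sec:related} and fix notation in \S\ref{sec:setup}. The proofs are in \S\ref{sec:theory}, and \S\ref{sec:conclusion} concludes. The results proved are those of \cite{sfb}; what we contribute is the argument.
\begin{itemize}
\item \textbf{Main theorem:} We give a complete proof of \cite[Thm.~4.4]{sfb} in six displayed lines (\S\ref{sec:main}). It covers features without Lebesgue densities and conditional probabilities equal to $0$ or $1$.
\item \textbf{Consequences:} The same formulas give the consistency theorem \cite[Thm.~4.6]{sfb} without a case distinction (\S\ref{sec:consistency}) and extend directly to several classes (App.~\ref{app:multi}).
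\end{itemize}

\section{Related Work}\label{sec:related}

\noindent\textbf{Earlier proofs.}
The proof in \cite[App.~A.1]{sfb} treats the pseudo-label as a class-conditionally noisy label, as in co-training~\cite{blum} and learning with label noise~\cite{natarajan}. The bias correction then arrives in terms of two noise rates, and further arguments are needed to compute these rates and to show that the correction does not divide by zero. Altogether this takes about thirty displayed lines. Chen et al.~\cite[Thm.~2]{chen} adapt the result to graph classification and follow the same route to the correction and combination formulas. We know of no shorter proof of the full statement. Our ratio step is the usual naive Bayes calculation, which both papers also use. The saving is that its two densities supply everything else (Table~\ref{tab:compare}).

\medskip\noindent\textbf{Latent classes and multi-view learning.}
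The factorization we start from is the latent class model~\cite{lazarsfeld}. It is classical that a binary latent variable makes a two-way table deviate from independence by a term of rank one; see Gilula~\cite{gilula}. Eq.~\eqref{eq:sum} is this fact on general spaces. Tosh et al.~\cite{tosh} factorize the same density ratio through a hidden variable, and integrate the predictor of one view against it, to analyze contrastive learning. We use that device in Eq.~\eqref{eq:line}.

\medskip\noindent\textbf{Calibrated scores and ecological inference.}
The slope of our line is a fraction of explained variance. Tjur~\cite{tjur} relates such fractions to the gap between the class-wise means of fitted probabilities. Elzayn et al.~\cite[Lemma~1]{elzayn} show that the same fraction links two ecological estimators, and the identity $\epsilon_0+\epsilon_1-1=\rho$ below is, for finite $X_S$, a special case of their lemma. For finite feature spaces, identifiability also follows from ecological regression~\cite{goodman}, as in McCartan et al.~\cite[Thm.~3.1]{mccartan}. We therefore claim no novelty for the individual identities, and we rederive each one that we use.

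\begin{table}[t]
\centering\small
\caption{\textbf{How each part of the theorem is obtained.}}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Part} & \textbf{Eastwood et al.~\cite{sfb}} & \textbf{This paper}\\
\midrule
Combination rule & Bayes' rule for odds & Ratio of two densities\\
Bias correction & Separate total-probability argument & Sum of the same densities\\
Values of the accuracies & Separate moment computation & Special case $X_U=Y$\\
Nonzero denominator & Separate lemma (Lemma 4.5) & It is a ratio of variances\\
No $\infty-\infty$ among the logits & Separate lemma (Lemma B.2) & A density is a.s.\ positive\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup: Two Marginals and a Pseudo-Label}\label{sec:setup}

\noindent\textbf{Setup.}
All probabilities refer to the test domain. The label $Y$ takes values in $\{0,1\}$, and the features $X_S$ and $X_U$ take values in arbitrary measurable spaces. Write
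\[
p=\Pr[Y=1],\quad q=1-p,\quad f(s)=\Pr[Y=1\mid X_S=s],\quad g(u)=\Pr[Y=1\mid X_U=u].
\]
Stability of $X_S$ means that $f$ is shared with the training domains, so we regard it as known. Unlabeled test data reveal $P_{X_S,X_U}$. The \emph{marginal problem} is to recover the law of $(X_S,X_U,Y)$ from $P_{X_S,Y}$ and $P_{X_S,X_U}$. The two assumptions of \cite{sfb} are as follows.

\begin{definition}[Complementarity and informativeness]
The features are \emph{complementary} if $X_S\indep X_U\mid Y$. The feature $X_S$ is \emph{informative} if $X_S\notindep Y$.
\end{definition}

\noindent\textbf{Pseudo-labels.}
The pseudo-label $\hat Y$ is a $\operatorname{Bernoulli}(f(X_S))$ draw made with fresh randomness, so that $\Pr[\hat Y=1\mid X_S,X_U,Y]=f(X_S)$.\footnote{The proof in \cite{sfb} uses this through its consequences $\hat Y\indep Y\mid X_S$ and $\hat Y\indep X_U\mid Y$. Assuming only these would give the same theorem: together with $P_{\hat Y|X_S}$ they fix the law of $(\hat Y,Y,X_U)$, and the conclusions involve $\hat Y$ only through that law.} Its class-wise accuracies are $\epsilon_y=\Pr[\hat Y=y\mid Y=y]$.

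\medskip\noindent\textbf{Conventions.}
Identities between conditional probabilities hold almost surely. The map $\logit t=\log t-\log(1-t)$ sends $[0,1]$ onto $[-\infty,\infty]$, and $\sigma$ is its inverse.

\section{Theory: Why Does One Factorization Suffice?}\label{sec:theory}

\subsection{Solving the marginal problem with a ratio and a sum}\label{sec:main}

\begin{theorem}[{Eastwood et al.~\cite[Thm.~4.4]{sfb}}]\label{thm:main}
Let $Y$ be binary, let $X_S$ and $X_U$ be complementary, and let $X_S$ be informative. Then $P_{X_S,Y}$ and $P_{X_S,X_U}$ determine the law of $(X_S,X_U,Y)$, and
\begin{gather}
\epsilon_0+\epsilon_1>1,\label{eq:chance}\\
\Pr[Y=1\mid X_U]=\frac{\Pr[\hat Y=1\mid X_U]+\epsilon_0-1}{\epsilon_0+\epsilon_1-1},\label{eq:correct}\\
\Pr[Y=1\mid X_S,X_U]=\sigma\bigl(\logit f(X_S)+\logit g(X_U)-\logit p\bigr).\label{eq:combine}
\end{gather}
\end{theorem}

In words, the pseudo-labels beat chance, an affine map removes their bias, and the two predictors combine by adding log-odds and subtracting those of the prior.

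\begin{proof}
The variable $f(X_S)\in[0,1]$ has mean $p$. It is not almost surely constant, since otherwise $Y$ would be independent of $X_S$. Hence $0<p<1$ and $\rho:=\Var f(X_S)/(pq)>0$.

Let $\mu=P_{X_S}\otimes P_{X_U}$. By complementarity, for all measurable $A$ and $B$,
\[
\Pr[X_S\in A,\,X_U\in B,\,Y=1]
=\frac{\Pr[X_S\in A,\,Y=1]\,\Pr[X_U\in B,\,Y=1]}{p}
=\int_{A\times B}\frac{fg}{p}\,d\mu,
\]
and likewise for $Y=0$. Rectangles determine a finite measure, so the measures $\Pr[(X_S,X_U)\in\cdot\,,\,Y=y]$ have the $\mu$-densities
\begin{equation}\label{eq:densities}
w_1(s,u)=\frac{f(s)\,g(u)}{p},\qquad w_0(s,u)=\frac{(1-f(s))(1-g(u))}{q}.
\end{equation}
Thus $(X_S,X_U)$ has $\mu$-density $w=w_0+w_1$.

\medskip\noindent\textbf{The ratio.}
A density is almost surely positive under its own law, so $w(X_S,X_U)>0$ almost surely. This excludes $\{f,g\}=\{0,1\}$, the only case in which the right side of \eqref{eq:combine} is undefined. Evaluating at $(X_S,X_U)$, we get \eqref{eq:combine}:
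\[
\Pr[Y=1\mid X_S,X_U]=\frac{w_1}{w_0+w_1}=\sigma\Bigl(\log\frac{w_1}{w_0}\Bigr)=\sigma(\logit f+\logit g-\logit p).
\]

\noindent\textbf{The sum.}
Put $a=f-p$ and $b=g-p$. The terms linear in $a$ and $b$ cancel, leaving
\begin{equation}\label{eq:sum}
w=\frac{(p+a)(p+b)}{p}+\frac{(q-a)(q-b)}{q}=1+\frac{ab}{pq}.
\end{equation}
Since $w(\cdot,u)$ integrates to $1$ against $P_{X_S}$, it is the conditional density of $X_S$ given $X_U=u$. Using $\int fa\,dP_{X_S}=\Var f(X_S)$, we obtain
\begin{equation}\label{eq:line}
\Pr[\hat Y=1\mid X_U]=\E[f(X_S)\mid X_U]=\int f(s)\,w(s,X_U)\,P_{X_S}(ds)=p+\rho\,\bigl(g(X_U)-p\bigr).
\end{equation}
Now $P_{X_S,Y}$ determines $f$, $p$ and $\rho$, and $P_{X_S,X_U}$ then determines $\E[f(X_S)\mid X_U]$. As $\rho>0$, Eq.~\eqref{eq:line} gives $g$, and Eq.~\eqref{eq:densities} gives the joint law.

\medskip\noindent\textbf{The label as a feature.}
We have proved \eqref{eq:line} for every $X_U$ complementary to $X_S$, and $p$ and $\rho$ do not depend on $X_U$. The choice $X_U=Y$ is allowed, because $Y$ is constant given $Y$. For this choice $g(y)=y$, so \eqref{eq:line} at $Y=0$ and at $Y=1$ reads
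\begin{equation}\label{eq:ends}
1-\epsilon_0=p-\rho p,\qquad \epsilon_1=p+\rho q.
\end{equation}
Subtracting gives $\epsilon_0+\epsilon_1-1=\rho>0$, which is \eqref{eq:chance}. For the original $X_U$, the right side of \eqref{eq:line} therefore equals $1-\epsilon_0+(\epsilon_0+\epsilon_1-1)\,g(X_U)$, and solving for $g(X_U)$ gives \eqref{eq:correct}.
\end{proof}

The derivation of \eqref{eq:ends} is valid whenever $0<p<1$. If $X_S\indep Y$, it gives $\epsilon_0+\epsilon_1-1=\rho=0$. So the proof also contains both directions of \cite[Lemma~4.5]{sfb}: the pseudo-labels beat chance exactly when $X_S$ is informative.

\subsection{Consistency of test-domain adaptation}\label{sec:consistency}

The adaptation procedure \cite[Alg.~1]{sfb} is the plug-in version of \eqref{eq:densities} and \eqref{eq:line}. Given $n$ i.i.d.\ unlabeled pairs $(X_{S,i},X_{U,i})$, let $\hat p$ and $\hat v$ be the mean and variance of the empirical distribution of the values $f(X_{S,i})$. Put $\hat q=1-\hat p$ and $\hat\rho=\hat v/(\hat p\hat q)$. Let $\hat m_n(u)$ be an estimate of $m(u)=\Pr[\hat Y=1\mid X_U=u]$, jointly measurable in the sample and $u$.

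The accuracy estimates of the procedure are $\hat\epsilon_1=(\hat p^2+\hat v)/\hat p=\hat p+\hat\rho\hat q$ and $\hat\epsilon_0=(\hat q^2+\hat v)/\hat q=\hat q+\hat\rho\hat p$. Its corrected and combined predictors are therefore
\[
\hat g=\operatorname{clip}_{[0,1]}\Bigl(\hat p+\frac{\hat m_n-\hat p}{\hat\rho}\Bigr),
\qquad
\hat\eta_n=\frac{f\hat g/\hat p}{f\hat g/\hat p+(1-f)(1-\hat g)/\hat q},
\]
where we set $\hat\eta_n=1/2$ if any denominator vanishes. The target is $\eta(s,u)=\Pr[Y=1\mid X_S=s,X_U=u]$.

\begin{theorem}[{Consistency \cite[Thm.~4.6]{sfb}}]\label{thm:consistency}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\hat m_n(u)\to m(u)$ in probability for $P_{X_U}$-almost every $u$. Then $\hat\eta_n(s,u)\to\eta(s,u)$ in probability for $P_{X_S,X_U}$-almost every $(s,u)$, and the misclassification risk of $1\{\hat\eta_n>1/2\}$ tends to the Bayes risk in probability. The same holds with ``almost surely'' in place of ``in probability'' throughout.
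\end{theorem}

\begin{proof}
By the strong law of large numbers, $(\hat p,\hat\rho)\to(p,\rho)$ almost surely. For fixed $(s,u)$, the value $\hat\eta_n(s,u)$ is a fixed function of $(\hat p,\hat\rho,\hat m_n(u))$. At the point $(p,\rho,m(u))$ its denominators are $\rho$, $p$, $q$ and $w(s,u)$, by \eqref{eq:line}. For almost every $(s,u)$ these are all positive, so the function is continuous there, with value $w_1/w=\eta$. The continuous mapping theorem gives the first claim in either mode of convergence.

The excess risk is the integral of $|2\eta-1|$ over the set where $1\{\hat\eta_n>1/2\}\neq1\{\eta>1/2\}$. On this set $|\eta-1/2|\le|\hat\eta_n-\eta|$, so the excess risk is at most $2\int|\hat\eta_n-\eta|\,dP_{X_S,X_U}$. By Fubini's theorem and bounded convergence, this bound tends to $0$ in mean under the first hypothesis and almost surely under the second.
\end{proof}

\section{Conclusion \& Future Work}\label{sec:conclusion}

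The guarantees behind SFB all follow from the two densities in \eqref{eq:densities}. Pseudo-labeling shrinks the unstable predictor towards the class prior by the factor $\rho$, the fraction of label variance that the stable feature explains. The bias correction undoes this shrinkage, and the two accuracies describe its effect on a perfect predictor.

\medskip\noindent\textbf{Checking complementarity without labels.}
By \eqref{eq:sum}, complementarity forces the dependence between the features to have rank one, with the known function $f-p$ as one factor. This necessary condition involves only $f$ and unlabeled data. It would be useful to know whether the size of its violation predicts the error of SFB in practice.

\appendix
\section{More Than Two Classes}\label{app:multi}

The same three steps give the formulas of \cite[App.~C]{sfb}. Let $Y\in\{1,\dots,K\}$ with $p_y=\Pr[Y=y]>0$. Let $f(s)$ and $g(u)$ be the column vectors of class probabilities given $X_S=s$ and given $X_U=u$. Draw $\hat Y$ from $f(X_S)$ with fresh randomness. Write $m_y(u)=\Pr[\hat Y=y\mid X_U=u]$, and let $\epsilon$ be the confusion matrix with entries $\epsilon_{y,y'}=\Pr[\hat Y=y\mid Y=y']$. Finally, put $D=\operatorname{diag}(p_1,\dots,p_K)$ and $G=\E[f(X_S)f(X_S)^\top]$.

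\begin{proposition}[Multiclass formulas]
If $X_S\indep X_U\mid Y$, then
\[
\Pr[Y=y\mid X_S,X_U]=\frac{f_y(X_S)\,g_y(X_U)/p_y}{f(X_S)^\top D^{-1}g(X_U)},
\qquad m(X_U)=\epsilon\,g(X_U),
\qquad \epsilon=GD^{-1}.
\]
The matrix $\epsilon$ is invertible if and only if the $K$ laws $P_{X_S|Y=y}$ are linearly independent. In that case $g(X_U)=\epsilon^{-1}m(X_U)$.
\end{proposition}

The invertibility criterion is known from label shift estimation \cite[Prop.~1]{garg}.

\begin{proof}
As in \eqref{eq:densities}, class $y$ has $\mu$-density $w_y=f_yg_y/p_y$, and the sum of these densities is $w=f^\top D^{-1}g$. The ratio $w_y/w$ gives the first formula. Integrating $f$ against $w$, as in \eqref{eq:line}, gives $m(X_U)=GD^{-1}g(X_U)$. For the choice $X_U=Y$, the vector $g(y')$ is the $y'$-th basis vector and $m(y')$ is the $y'$-th column of $\epsilon$. Hence $\epsilon=GD^{-1}$.

Since $c^\top Gc=\E[(c^\top f(X_S))^2]$, the matrix $G$ is singular exactly when $f_1,\dots,f_K$ are linearly dependent up to $P_{X_S}$-null sets. The criterion follows because $f_y/p_y$ is the density of $P_{X_S|Y=y}$ with respect to $P_{X_S}$.
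\end{proof}

\end{document}
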